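# Multistep inertial proximal schemes for metrically regular mappings beyond the bound 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial proximal schemes for the inclusion $T(x)\ni0$, where $T$ acts in a Banach space, has a locally closed graph and is metrically regular at a solution with modulus $\bar\kappa$. The proximal point method with regularization parameter $\lambda$ is known to admit locally convergent sequences when $\lambda\bar\kappa<1/2$. We show that $k$ explicit negative inertial coefficients replace this bound with $1-(k+2)^{-1/20}$, in every Banach space and in the presence of small vanishing errors. Thus every value below $1$ is reached for $k$ large enough, while the value $1$ cannot be reached. A single inertial term already gives the bound $20/37$. For exact steps and constant parameters, we also find the exact bound in Hilbert spaces for all inertial coefficients, and we prove that the best bound for one inertial term and strongly regular mappings in Banach spaces is $2-\sqrt2$.

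*Keywords:* Set-valued mapping; Metric regularity; Strong regularity; Inertial proximal method; Negative inertia; Dyadic decomposition

## 1. Introduction

The inertial proximal method originates in the work of Alvarez [2], who obtained it by discretizing a damped second-order gradient system. Alvarez and Attouch [3] extended it to maximal monotone operators. Later, Geoffroy [12] dispensed with monotonicity. For the inclusion

$$T(x)\ni0, \tag{1.1}$$

where $T$ is a set-valued mapping in a Banach space $X$, he considered the iteration

$$\lambda_n(x_{n+1}-x_n-e_n)-\lambda_n\mu_n(x_n-x_{n-1})+T(x_{n+1}-e_n)\ni0, \tag{1.2}$$

with errors $e_n\to0$. Suppose that $T$ has a locally closed graph and is metrically regular at a solution $\bar x$ with modulus $\bar\kappa$. Then [12, Theorem 3.6] provides, for starting points near $\bar x$, a sequence satisfying (1.2) and converging to $\bar x$. It requires $\lambda_n\searrow0$, $\lambda_n\le\bar\lambda<1$, $\mu_n\le\bar\mu<1$ and $\bar\kappa<1/(1+\bar\lambda)$, together with two inequalities involving the errors.

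When $\lambda_n\to0$ the regularization disappears, and the subproblems approach (1.1) itself. It is therefore natural to ask how large a nonvanishing parameter $\lambda$ may be. Without inertia, Aragón Artacho, Dontchev and Geoffroy [4] obtained convergent sequences under the condition

$$\lambda\bar\kappa<1/2; \tag{1.3}$$

see [5,6] for uniformity and stability results. The mapping $T=-2\lambda\,\mathrm{Id}$ shows that (1.3) is sharp for that method. The same factor appears in Hilbert spaces in Pennanen [20] and Gorbunov et al. [14]. There it can be removed by under-relaxation for cohypomonotone operators, as shown by Combettes and Pennanen [8], or under a weak Minty condition, as shown by Evens et al. [11]. These results, like the recent ones in [1,16,18], rest on inner product inequalities. To our knowledge, (1.3) is the best published bound valid for all metrically regular mappings in all Banach spaces.

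We show that inertia overcomes (1.3) with no further assumption on $X$ or $T$. Given $x_0,\dots,x_k$, we consider, for $n\ge k$,

$$\lambda_n(x_{n+1}-x_n-e_n)-\lambda_n\sum_{j=1}^k\mu_{n,j}(x_{n+1-j}-x_{n-j})+T(x_{n+1}-e_n)\ni0, \tag{1.4}$$

which is (1.2) when $k=1$. Let $\lambda_n\to\lambda$ and $\bar\kappa\sup_n\lambda_n<1$. Our main result, Theorem 3.5, concerns the constant coefficients

$$\mu_j=-\frac{(k+2)^{1/20}-(j+1)^{1/20}}{(k+2)^{1/20}-1},\qquad j=1,\dots,k. \tag{1.5}$$

For starting points near $\bar x$ and small vanishing errors, it gives a sequence converging to $\bar x$ as soon as

$$\lambda\bar\kappa<1-(k+2)^{-1/20}.$$

The convergence is R-linear when there are no errors. The limiting value $1$ is optimal, since for $\lambda\bar\kappa=1$ the scheme may have no solution. The theorem also shows that the original scheme (1.2), with $\mu_n=-1/2$, works for $\lambda\bar\kappa<20/37$. When $\lambda_n\to0$ it allows arbitrary bounded $\mu_n$ and weakens $\bar\kappa(1+\bar\lambda)<1$ to $\bar\kappa\bar\lambda<1$; the explicit error bounds of [12] are replaced with a smallness condition. As in [4,12], metric regularity yields the existence of a convergent sequence, and strong regularity makes this sequence locally unique.

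Multistep inertia goes back to Polyak [21], and negative coefficients have been used in nonconvex optimization [17] and in smooth games [13]. Our estimates are also related to those of Bravo and Cominetti [7], who, following Baillon and Bruck, bound all mutual distances between the iterates of a nonexpansive map. That approach is not available under metric regularity, which controls the distance from a new point to only *one* previous point. We instead construct auxiliary points of the graph of $T$, indexed by dyadic intervals of time, and compare each point only with its parent. The iterates are the leaves of this tree.

All spaces are real. We write $\operatorname{gph}T$ for the graph of $T$, $d(x,C)$ for the distance from $x$ to $C$, and $\mathbb B_r(x)$ for a closed ball. Section 2 collects the regularity tools, Section 3 proves the convergence results, and Section 4 examines their sharpness.

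## 2. Metric regularity

We refer to [9] for background on the following two notions.

**Definition 2.1.** A mapping $T:X\rightrightarrows X$ is *metrically regular* at $\bar x$ for $0$ if $0\in T(\bar x)$ and there are $\kappa,a,b>0$ such that

$$d(x,T^{-1}(y))\le\kappa\,d(y,T(x))\quad\text{for all }x\in\mathbb B_a(\bar x),\ y\in\mathbb B_b(0).$$

The infimum of such $\kappa$ is the modulus $\bar\kappa=\operatorname{reg}T(\bar x|0)$.

**Definition 2.2.** The mapping $T$ is *strongly regular* at $\bar x$ for $0$ if, in addition, $\operatorname{gph}T^{-1}$ coincides near $(0,\bar x)$ with the graph of a function.

In that case the function is $\kappa$-Lipschitz near $0$ for each $\kappa>\bar\kappa$.

Throughout, we assume that $X$ is a Banach space, that $T$ is metrically regular at $\bar x$ for $0$ with modulus $\bar\kappa$, and that $\operatorname{gph}T$ is locally closed at $(\bar x,0)$. For every $\kappa>\bar\kappa$ there are then $a,b>0$ such that $Z=\operatorname{gph}T\cap(\mathbb B_a(\bar x)\times\mathbb B_b(0))$ is closed and

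$$(x,y)\in Z,\ y'\in\mathbb B_b(0)\ \Longrightarrow\ \exists\,x'\in T^{-1}(y'):\ \|x'-x\|\le\kappa\|y'-y\|. \tag{2.1}$$

We need the following form of the classical Lyusternik–Graves argument.

**Lemma 2.3.** *Let $\kappa>\bar\kappa$ and $0\le\bar c<1/\kappa$. There is $\delta_0>0$ with the following property. If $(u,v)\in\operatorname{gph}T$, $w\in X$, $|c|\le\bar c$ and $\|u-\bar x\|,\|v\|,\|w\|\le\delta_0$, then some $\eta\in X$ satisfies*

$$v-w-c\eta\in T(u+\eta),\qquad \|\eta\|\le\kappa\big(\|w\|+|c|\,\|\eta\|\big).$$

**Proof.** Start from $(u_0,v_0)=(u,v)$. Put $v_{i+1}=v-w-c(u_i-u)$ and use (2.1) to choose $u_{i+1}\in T^{-1}(v_{i+1})$ with $\|u_{i+1}-u_i\|\le\kappa\|v_{i+1}-v_i\|$. By induction,

$$\|v_{i+1}-v_i\|\le(\kappa|c|)^i\|w\|,\qquad \|u_{i+1}-u_i\|\le\kappa(\kappa|c|)^i\|w\|.$$

For small $\delta_0$ these bounds keep all the pairs in $Z$, so the construction continues and converges in $Z$. The vector $\eta=\lim u_i-u$ satisfies the inclusion, and $\|\eta\|\le\kappa\|w\|/(1-\kappa|c|)$. □

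## 3. Convergence analysis

In this section the parameters of (1.4) satisfy, for some $\lambda\ge0$ and $\mu\in\mathbb R^k$,

$$\lambda_n>0,\qquad \bar\kappa\sup_n\lambda_n<1,\qquad \lambda_n\to\lambda,\qquad \lambda_n\mu_{n,j}\to\lambda\mu_j\quad(1\le j\le k). \tag{3.1}$$

We associate with $\mu$ the polynomial

$$p(z)=(1-z)\Big(1-\sum_{j=1}^k\mu_jz^j\Big)=\sum_{j=0}^{k+1}p_jz^j, \tag{3.2}$$

and define $p_{n,j}$ in the same way from the $\mu_{n,j}$. Then $p_0=p_{n,0}=1$, and (1.4) reads

$$-\lambda_n\Big(x_{n+1}-e_n+\sum_{j=1}^{k+1}p_{n,j}x_{n+1-j}\Big)\in T(x_{n+1}-e_n). \tag{3.3}$$

The scheme is invariant under translations, so we take $\bar x=0$ in all proofs. For a sequence $(\xi_t)_{t\ge0}$, extended by zero to $t<0$, we set $(P\xi)_t=\sum_jp_j\xi_{t-j}$.

Comparing each iterate with $\bar x$ through the triangle inequality leads to the condition $\lambda\bar\kappa\|p\|_1<1$, where $\|p\|_1=\sum_j|p_j|$. Since $p_0=1$ and $p(1)=0$, we always have $\|p\|_1\ge2$. To go beyond (1.3) we need a finer measure of $P$.

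Intervals of indices are understood as sets of integers, and $\mathbf 1_I$ is the indicator sequence of $I$. Given a power of two $K$, let $\mathcal D$ be the family of dyadic intervals $[i2^l,(i+1)2^l)$ with $i,l\ge0$ and $2^l\le K$. Let $s(I)$ be the first element of $I$ and $|I|$ its length. We write $I\prec J$ if $s(I)<s(J)$, or if $s(I)=s(J)$ and $|I|>|J|$. This is a total order in which each interval has finitely many predecessors. When $|J|<K$, the *parent* $J^+$ is the dyadic interval of length $2|J|$ containing $J$. It precedes $J$.

**Definition 3.1.** A number $\Lambda$ is *admissible* for $p$ if there are a power of two $K$, a bounded function $\omega:\mathcal D\to[1,\infty)$ and real numbers $c_{JI}$ such that, for all $I\in\mathcal D$,

$$P\mathbf 1_I=\sum_{J\in\mathcal D}c_{JI}\mathbf 1_J,\qquad \sum_{J\in\mathcal D}|c_{JI}|\,\omega(J)\le\Lambda\,\omega(I), \tag{3.4}$$

and

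$$c_{JI}=0\quad\text{unless}\quad I\preceq J\ \text{ and }\ s(J)\le s(I)+K+k. \tag{3.5}$$

Any admissible number may take the place of $\|p\|_1$.

**Proposition 3.2.** *Assume (3.1), and let $\Lambda$ be admissible for $p$ with $\lambda\bar\kappa\Lambda<1$. Then there are $\varepsilon,C>0$ and $\rho\in(0,1)$ such that, whenever $x_0,\dots,x_k\in\mathbb B_\varepsilon(\bar x)$ and $\sup_n\|e_n\|\le\varepsilon$, some sequence generated by (1.4) satisfies*

$$\|x_n-\bar x\|\le C\Big(\rho^n\max_{0\le i\le k}\|x_i-\bar x\|+\sum_{i=k}^{n-1}\rho^{n-i}\|e_i\|\Big)\quad\text{for all }n. \tag{3.6}$$

**Proof.** Put $R=K+k$ and $\bar\omega=\sup\omega$. Choose $\kappa>\bar\kappa$ with $\kappa\sup_n\lambda_n<1$ and $\kappa\lambda\Lambda<1$. Then choose $\delta>0$ and $\rho\in(0,1)$ such that

$$\theta:=\kappa\big(\lambda\Lambda+\delta(k+2)K\bar\omega\big)<\rho^R.$$

*Step 1. The first iterations.* By (3.1), there is $n_0$ such that

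$$|\lambda_np_{n,j}-\lambda p_j|\le\delta\qquad(0\le j\le k+1) \tag{3.7}$$

for $n\ge n_0$. Apply Lemma 2.3 with $(u,v)=(0,0)$, $c=\lambda_n$ and $w=\lambda_n\sum_{j\ge1}p_{n,j}x_{n+1-j}$. If the preceding iterates are small, it gives a solution $x_{n+1}=\eta+e_n$ of (3.3) with

$$\|x_{n+1}\|\le C_0\max_{0\le j\le k}\|x_{n-j}\|+\|e_n\|,$$

where $C_0$ is a constant. Hence the steps before $n_0$ can be performed, and they only affect $\varepsilon$ and $C$. After shifting the index, we may assume that (3.7) holds for all $n\ge k$.

*Step 2. Reformulation.* For $t\ge0$ write $n=t+k$, and take $\xi_t=x_{n+1}-e_n$ as the unknown. Put $f_t=e_{t+k}$ for $t\ge0$ and $f_t=x_{t+k+1}$ for $-k-1\le t<0$. Then (3.3) becomes

$$-(Q\xi)_t-g_t\in T(\xi_t), \tag{3.8}$$

where

$$(Q\xi)_t=\lambda_n\sum_{j=0}^{k+1}p_{n,j}\xi_{t-j},\qquad g_t=\lambda_n\sum_{j=1}^{k+1}p_{n,j}f_{t-j}.$$

The vectors $g_t$ depend only on the data. Set $G_t=\sum_{i=0}^t\rho^{t-i}\|g_i\|$, so that $\sup_tG_t=O(\varepsilon)$.

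By (3.7), the sequence $Q\mathbf 1_I-\lambda P\mathbf 1_I$ has $\ell^1$-norm at most $\delta(k+2)K$. It is supported in $[s(I),s(I)+R]$. Expanding it in indicators of singletons and using (3.4), we obtain numbers $b_{JI}$ which satisfy the support condition (3.5) and

$$Q\mathbf 1_I=\sum_Jb_{JI}\mathbf 1_J,\qquad \kappa\sum_J|b_{JI}|\,\omega(J)\le\theta\,\omega(I). \tag{3.9}$$

In particular, $\kappa|b_{JJ}|\le\theta<1$ and the $b_{JI}$ are uniformly bounded. By (3.5), the number of $I$ with $b_{JI}\ne0$ is bounded independently of $J$.

*Step 3. The tree.* Put $g_J=g_t$ if $J=\{t\}$, and $g_J=0$ if $|J|>1$. Following the order $\prec$, we construct vectors $\eta_J$ and points $(u_J,v_J)\in\operatorname{gph}T$ such that

$$u_J=u_{J^+}+\eta_J,\qquad v_J=v_{J^+}-\sum_{I\preceq J}b_{JI}\eta_I-g_J, \tag{3.10}$$

$$\|\eta_J\|\le\kappa\Big(\sum_{I\preceq J}|b_{JI}|\,\|\eta_I\|+\|g_J\|\Big). \tag{3.11}$$

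Here $(u_{J^+},v_{J^+})$ means $(0,0)$ when $|J|=K$.

Suppose that this has been done for all $J\preceq J_0$, and let

$$\Sigma=\sum_{J\preceq J_0}\omega(J)\rho^{-s(J)}\|\eta_J\|.$$

Multiply (3.11) by $\omega(J)\rho^{-s(J)}$ and sum. Since $s(J)\le s(I)+R$ whenever $b_{JI}\ne0$, relation (3.9) gives

$$\Sigma\le\theta\rho^{-R}\,\Sigma+\kappa\bar\omega\rho^{-s(J_0)}G_{s(J_0)}.$$

Consequently,

$$\|\eta_{J_0}\|\le C_1G_{s(J_0)},\qquad C_1=\frac{\kappa\bar\omega}{1-\theta\rho^{-R}}. \tag{3.12}$$

Now let $J$ be the first interval not yet treated, and put $w=\sum_{I\prec J}b_{JI}\eta_I+g_J$. By (3.12), all previously constructed $\eta_I$ are $O(\varepsilon)$. Since $J$ has at most $\log_2K$ ancestors, Step 2 and (3.10) show that $u_{J^+}$, $v_{J^+}$ and $w$ are $O(\varepsilon)$, with a constant independent of $J$. Thus, for one sufficiently small $\varepsilon$, Lemma 2.3 applies at $(u_{J^+},v_{J^+})$ with $c=b_{JJ}$ and $\bar c=\theta/\kappa$, whatever $J$ is. It yields (3.10) and (3.11) for $J$, which completes the induction.

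*Step 4. The leaves.* Define $\xi_t=u_{\{t\}}$. By (3.10), $\xi_t=\sum_I\mathbf 1_I(t)\eta_I$, and by (3.9),

$$v_{\{t\}}=-\sum_{J\ni t}\sum_Ib_{JI}\eta_I-g_t=-\sum_I(Q\mathbf 1_I)_t\,\eta_I-g_t=-(Q\xi)_t-g_t.$$

Hence (3.8) holds. If $t\in I$, then $G_{s(I)}\le\rho^{-K}G_t$, so (3.12) gives

$$\|\xi_t\|\le C_1\rho^{-K}(1+\log_2K)\,G_t.$$

Finally, $x_{t+k+1}=\xi_t+e_{t+k}$, and $\|g_t\|$ is at most a constant times $\sum_{j=1}^{k+1}\|f_{t-j}\|$. This proves (3.6). □

We now show that admissible numbers can be arbitrarily close to $1$.

**Lemma 3.3.** *For the coefficients (1.5), the number $\Lambda=\big(1-(k+2)^{-1/20}\big)^{-1}$ is admissible.*

**Proof.** Put $\beta=1/20$ and $\gamma=((k+2)^\beta-1)^{-1}$, so that $\Lambda=1+\gamma$. Define

$$a_j=\gamma\big((j+1)^\beta-j^\beta\big)\quad(1\le j\le k+1),\qquad a_j=0\quad(j>k+1),$$

and $A_j=a_1+\dots+a_j$, with $A_0=0$. Then $A_j=\gamma((j+1)^\beta-1)$ for $j\le k+1$. In particular $A_{k+1}=1$ and $\mu_j=A_j-1$, whence $p(z)=1-\sum_ja_jz^j$. By concavity, the sequence $a_j$ is nonincreasing and $0\le a_j\le\gamma\beta j^{\beta-1}$.

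Take a power of two $K\ge k+1$ and set $\omega(J)=\sqrt{|J|}$. We first estimate the total weight needed to partition an interval of length $j\le K$ into dyadic intervals. Let $\varphi(j)$ be the sum of $2^{l/2}$ over the powers $2^l$ in the binary expansion of $j$. For $2^l\le j<2^{l+1}$ we have $\sqrt j-\sqrt{j-2^l}\ge(\sqrt2-1)2^{l/2}$. By induction, $\varphi(j)\le(1+\sqrt2)\sqrt j$. This has two consequences.

(i) If $s$ or $s+j$ is a multiple of a power of two that is at least $j$, the binary expansion of $j$ gives a dyadic partition of $[s,s+j)$ of weight $\varphi(j)\le\frac52\sqrt j$.

(ii) Any interval $[s,s+j)$ with $s\ge1$ has a dyadic partition of weight at most $\frac72\sqrt j$. Indeed, cut it at the point of $[s,s+j]$ divisible by the highest power of two. The lengths $j_1,j_2$ of the two pieces are smaller than that power. Thus (i) applies to each piece, and the total weight is at most $(1+\sqrt2)(\sqrt{j_1}+\sqrt{j_2})\le(2+\sqrt2)\sqrt j$.

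Now let $I=[s,s+N)\in\mathcal D$. We have the identity

$$P\mathbf 1_I=(1-A_N)\mathbf 1_I+\sum_{j=1}^Na_j\mathbf 1_{[s,s+j)}-\sum_{j\ge1}(a_j-a_{j+N})\mathbf 1_{[s+N,s+N+j)}. \tag{3.13}$$

Indeed, both sides vanish before $s$, equal $1-A_i$ at $s+i$ for $0\le i<N$, and equal $A_i-A_{i+N}$ at $s+N+i$ for $i\ge0$.

Only indices $j\le k+1$ contribute to (3.13). Partition the intervals of the first sum by (i) and those of the second by (ii). Each resulting interval lies inside $I$ or to its right, and is contained in $[s,s+N+k]$. Hence (3.5) holds. Moreover,

$$\begin{aligned}
\sum_J|c_{JI}|\,\omega(J)&\le(1-A_N)\sqrt N+\frac52\sum_{j\le N}a_j\sqrt j+\frac72\sum_{j\ge1}(a_j-a_{j+N})\sqrt j\\
&=(1-A_N)\sqrt N+6\sum_{j\le N}a_j\sqrt j+\frac72\sum_{j>N}a_j\big(\sqrt j-\sqrt{j-N}\big).
\end{aligned}$$

Let $M=\min\{N,k+1\}$. Comparison with an integral gives

$$\sum_{j\le N}a_j\sqrt j\le\frac{\gamma\beta}{\beta+1/2}M^{\beta+1/2}\le\frac\gamma{11}M^\beta\sqrt N.$$

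The sum over $j>N$ vanishes if $N\ge k+1$. Otherwise $M=N$, and the inequality $\sqrt j-\sqrt{j-N}\le N/\sqrt j$ bounds that sum by

$$\gamma\beta N\sum_{j>N}j^{\beta-3/2}\le\frac{\gamma\beta}{1/2-\beta}N^{\beta+1/2}=\frac\gamma9M^\beta\sqrt N.$$

Since $\frac6{11}+\frac7{18}<1$ and $A_N=A_M\ge\gamma M^\beta-\gamma$, we conclude that

$$\sum_J|c_{JI}|\,\omega(J)\le(1-A_N+\gamma M^\beta)\sqrt N\le(1+\gamma)\,\omega(I).\qquad\square$$

For the original scheme (1.2), a tree with two levels already gives an improvement.

**Lemma 3.4.** *Let $k=1$ and $\mu_1=-m$ with $0<m<1$. Then some $\Lambda<2$ is admissible. If $m=1/2$, then $37/20$ is admissible.*

**Proof.** Here $p(z)=1-(1-m)z-mz^2$. Take $K=2$ and put $\nu=\min\{m,1-m\}$. For even $s$,

$$\begin{aligned}
P\mathbf 1_{\{s\}}&=\mathbf 1_{\{s\}}-(1-m)\mathbf 1_{\{s+1\}}-m\mathbf 1_{\{s+2\}},\\
P\mathbf 1_{\{s+1\}}&=\mathbf 1_{\{s+1\}}-\nu\mathbf 1_{\{s+2,s+3\}}-(1-m-\nu)\mathbf 1_{\{s+2\}}-(m-\nu)\mathbf 1_{\{s+3\}},\\
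P\mathbf 1_{\{s,s+1\}}&=m\mathbf 1_{\{s,s+1\}}+(1-m)\mathbf 1_{\{s\}}-m\mathbf 1_{\{s+2,s+3\}}-(1-m)\mathbf 1_{\{s+2\}}.
\end{aligned}$$

These expansions satisfy (3.5). Group the absolute values of the coefficients by type of interval: even singleton, odd singleton, pair. This gives an irreducible nonnegative $3\times3$ matrix with row sums $2$, $2-\nu$, $2$. Its Perron eigenvalue is therefore less than $2$, and a positive eigenvector provides the weights.

For $m=1/2$, give the three types the weights $100$, $70$ and $118$. The weighted sums in (3.4) are $185$, $129$ and $218$. Each is at most $37/20$ times the corresponding weight. □

We can now state the main result.

**Theorem 3.5.** *Let $X$ be a Banach space. Let $T:X\rightrightarrows X$ be metrically regular at $\bar x$ for $0$ with modulus $\bar\kappa$, and let $\operatorname{gph}T$ be locally closed at $(\bar x,0)$. Assume (3.1) and one of the following conditions:*

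(a) *$\mu$ is given by (1.5) and $\lambda\bar\kappa<1-(k+2)^{-1/20}$;*

(b) *$k=1$, $\mu_1=-1/2$ and $\lambda\bar\kappa<20/37$;*

(c) *$\lambda\bar\kappa\|p\|_1<1$.*

*Then there are $\varepsilon,C>0$ and $\rho\in(0,1)$ such that, for all $x_0,\dots,x_k\in\mathbb B_\varepsilon(\bar x)$ and all errors with $\sup_n\|e_n\|\le\varepsilon$, some sequence generated by (1.4) satisfies (3.6). This sequence converges strongly to $\bar x$ if $e_n\to0$, and R-linearly if $e_n\to0$ R-linearly.*

**Proof.** Apply Proposition 3.2, with Lemma 3.3 in case (a) and Lemma 3.4 in case (b). In case (c), the choice $K=1$, $\omega\equiv1$ shows that $\|p\|_1$ is admissible. The convergence assertions follow from (3.6). □

Given $q\in(0,1)$, any $k$ with $k+2>(1-q)^{-20}$ thus provides one set of coefficients that works for all $X$ and all such $T$ with $\lambda\bar\kappa\le q$. Case (c) includes the regime of [12]: if $\lambda_n\to0$ and the inertial coefficients are bounded, the limits in (3.1) hold with $\lambda=0$.

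Under strong regularity there is no choice to be made among the nearby solutions of (1.4).

**Theorem 3.6.** *In Theorem 3.5, assume in addition that $T$ is strongly regular at $\bar x$ for $0$. Then there is a neighborhood $\Omega$ of $\bar x$ such that, for $\varepsilon$ small enough, the sequence obtained there is the only sequence in $\Omega$ satisfying (1.4) with the given starting points and errors.*

**Proof.** Choose $\kappa>\bar\kappa$ with $\kappa\sup_n\lambda_n<1$, and a $\kappa$-Lipschitz localization of $T^{-1}$. The numbers $\lambda_np_{n,j}$ are bounded. Hence, if $\Omega$ and $\varepsilon$ are small, the graph points in (3.3) belong to this localization for every solution lying in $\Omega$. If two such solutions agree up to index $n$, then

$$\|x_{n+1}-x'_{n+1}\|\le\kappa\lambda_n\|x_{n+1}-x'_{n+1}\|,$$

so they agree at $n+1$. By (3.6), the sequence of Theorem 3.5 lies in $\Omega$ when $\varepsilon$ is small. □

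## 4. The optimal thresholds

In this section $\lambda_n=\lambda>0$, $\mu_{n,j}=\mu_j$ and $e_n=0$. The scheme is then

$$-\lambda(Px)_n\in T(x_n),\qquad n\ge k+1. \tag{4.1}$$

We say that it *converges locally* if, for all starting points near $\bar x$, some solution of (4.1) converges to $\bar x$. Its *threshold* over a class of mappings is the supremum of the numbers $q$ such that it converges locally for every member of the class with $\lambda\bar\kappa<q$. We consider three thresholds:

- $\tau_M(\mu)$, for metrically regular mappings with locally closed graph in Banach spaces;
- $\tau_H(\mu)$, for such mappings in Hilbert spaces;
- $\tau_S(\mu)$, for strongly regular mappings in Banach spaces.

Clearly $\tau_M\le\min\{\tau_H,\tau_S\}$. We first observe that the value $1$ is out of reach in every space.

**Proposition 4.1.** *Let $X\ne\{0\}$ and $T=-\lambda\,\mathrm{Id}$, so that $\lambda\bar\kappa=1$. Whatever $k$ and $\mu$ are, (4.1) has no solution with $x_0=\dots=x_k\ne0$.*

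**Proof.** The first step reduces to $\lambda x_k=0$. □

We turn to Hilbert spaces, where Lemma 2.3 can be refined.

**Lemma 4.2.** *Let $X$ be a Hilbert space, $\bar x=0$ and $\lambda\bar\kappa<q'<1$. For every $z$ near $0$ there is $x$ such that $\lambda(z-x)\in T(x)$ and $\|x\|\le q'\|x-z\|$.*

**Proof.** We may assume $z\ne0$. Choose $\lambda\bar\kappa<q_0<q<q'$ and $\varepsilon\in(0,1/2)$ with $(q+2\varepsilon)/(1-2\varepsilon)\le q'$. Put $c=q^2/(1-q^2)$ and $r=q/(1-q^2)$. Expanding squares shows that

$$\|x\|\le q\|x-z\|\iff\|x+cz\|\le r\|z\|. \tag{4.2}$$

Take $Z$ as in (2.1) for $\kappa=q_0/\lambda$. On the closed set $\{(x,v):(x,\lambda v)\in Z\}$, with the sum norm, consider

$$\Phi(x,v)=\big(\|w\|^2+\varepsilon^2\|z\|^2\big)^{1/2}+r\|z-x-v\|,\qquad w=(1+c)x+cv.$$

Fix $\gamma>0$ with $2\gamma<(1-q_0/q)(r-c)$. Ekeland's principle [10] gives a point $(x,v)$ which minimizes $\Phi+\gamma\|\cdot-(x,v)\|$ on this set and satisfies

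$$\Phi(x,v)\le\Phi(0,0)=(r+\varepsilon)\|z\|.$$

This bound implies $(x,v)=O(\|z\|)$. For small $z$, the point $(x,\lambda v)$ is therefore interior to $\mathbb B_a(0)\times\mathbb B_b(0)$.

Suppose that $x+v\ne z$. Let $\psi$ be the unit vector in the direction of $z-x-v$, and let $\phi=w/(\|w\|^2+\varepsilon^2\|z\|^2)^{1/2}$. The partial gradients of $\Phi$ in $x$ and $v$ are $A=(1+c)\phi-r\psi$ and $B=c\phi-r\psi$. Since $q^2(1+c)=c=r^2(1-q^2)$,

$$\|B\|^2-q^2\|A\|^2=c(1-\|\phi\|^2)\ge0,\qquad \|B\|\ge r-c>0.$$

Move $v$ by $-tB/\|B\|$, with $t>0$ small. By (2.1), we can stay in the set by moving $x$ by at most $q_0t$. The total displacement is at most $2t$, while $\Phi$ changes by at most

$$-t\|B\|+q_0t\|A\|+o(t)\le-t(1-q_0/q)(r-c)+o(t).$$

This contradicts the minimality of $(x,v)$.

Hence $v=z-x$ and $\|x+cz\|\le(r+\varepsilon)\|z\|$. So $x$ is within $\varepsilon\|z\|$ of a point satisfying (4.2), and

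$$\|x\|\le q\|x-z\|+2\varepsilon\|z\|\le(q+2\varepsilon)\|x-z\|+2\varepsilon\|x\|.$$

The choice of $\varepsilon$ completes the proof. □

Lemma 4.2 allows us to use a small-gain argument in the manner of Zames [22]. We write $\|p\|_\infty=\max_{|\zeta|=1}|p(\zeta)|$. By the maximum principle, $\|p\|_\infty>1$.

**Theorem 4.3.** *For every $\mu\in\mathbb R^k$, we have $\tau_H(\mu)=1/\|p\|_\infty$ and $\tau_S(\mu)\le1/\|p\|_\infty$.*

**Proof.** Let $X$ be a Hilbert space and $\lambda\bar\kappa<q<1/\|p\|_\infty$. Choose $\sigma>1$ such that $\theta:=q\max_{|\zeta|=\sigma}|p(\zeta)|<1$. As long as the iterates are small, Lemma 4.2 with $z=-\sum_{j\ge1}p_jx_{n-j}$ gives a solution $x_n$ of (4.1) with $\|x_n\|\le q\|(Px)_n\|$.

Suppose that $x_0,\dots,x_N$ have been constructed, and put $E_N=\sum_{n\le N}\sigma^{2n}\|x_n\|^2$. Parseval's identity for $p(\zeta)\sum_{n\le N}x_n\zeta^n$ on $|\zeta|=\sigma$, in the complexification of $X$, gives $E_N\le E_k+\theta^2E_N$. Thus

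$$\|x_n\|\le\sigma^{-n}\big(E_k/(1-\theta^2)\big)^{1/2}\qquad(n\le N).$$

For small starting points, the construction therefore continues indefinitely and $x_n\to0$.

Conversely, choose $|\zeta|=1$ with $|p(\zeta)|=\|p\|_\infty$. On the Euclidean plane $\mathbb C$, the mapping $T(x)=-\lambda p(\zeta)x$ is strongly regular with $\lambda\bar\kappa=1/\|p\|_\infty$. Each step of (4.1) has a unique solution, because $p(\zeta)\ne1$. For every $\varepsilon>0$, the sequence $x_n=\varepsilon\zeta^{-n}$ solves (4.1) and does not tend to $0$. □

Next we compute the threshold of (1.2), with inertia in $(-1,0)$, for strongly regular mappings. The counterexample follows the strategy of [7]: prescribe an orbit in a space of bounded functions, and then extend the mapping.

**Theorem 4.4.** *Let $k=1$ and $0<m<1$. Then $\tau_S(-m)=1/L$, where*

$$L=\begin{cases}1+\sqrt{1-2m+2m^2},&m\le1/2,\\[2pt] 2m+\sqrt2\,(1-m),&m\ge1/2.\end{cases}$$

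**Proof.** Put $\nu=\min\{m,1-m\}$. The number $L$ is the Perron eigenvalue of

$$\begin{pmatrix}2-2\nu&\nu\\2-2m&2m\end{pmatrix}.$$

Let $(1,D)$ be the positive eigenvector, so that

$$L=2-2\nu+\nu D,\qquad LD/2=1-m+mD. \tag{4.3}$$

The row sums give $2-\nu\le L\le2$, hence $1\le D\le2$. For any sequence $x_n$, put $d_n=x_n-x_{n-1}$ and $u_n=(Px)_n$. Then, for $n\ge2$ and $n\ge3$ respectively,

$$\begin{aligned}
u_n&=(1-m)d_n+m(x_n-x_{n-2}),\\
u_n-u_{n-1}&=d_n-\nu(x_{n-1}-x_{n-3})-(1-m-\nu)d_{n-1}-(m-\nu)d_{n-2}.
\end{aligned} \tag{4.4}$$

*Convergence.* Let $T$ be strongly regular with $\lambda\bar\kappa L<1$. Choose $\kappa>\bar\kappa$ with $\theta:=\lambda\kappa L<1$, and a $\kappa$-Lipschitz localization $g$ of $T^{-1}$. As long as the iterates are small, Lemma 2.3 gives $x_n=g(-\lambda u_n)$ with $\|x_n\|=O(\|x_{n-1}\|+\|x_{n-2}\|)$. Put

$$\Delta_n=\max\{\|d_n\|,\ \|x_n-x_{n-2}\|/D\}.$$

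For $n\ge4$ we have $\|d_n\|\le\lambda\kappa\|u_n-u_{n-1}\|$ and $\|x_n-x_{n-2}\|\le\lambda\kappa(\|u_n\|+\|u_{n-2}\|)$. By (4.3) and (4.4),

$$\Delta_n\le\theta\max\{\Delta_n,\Delta_{n-1},\Delta_{n-2}\}.$$

As $\theta<1$, this gives $\Delta_n\le\theta\max\{\Delta_{n-1},\Delta_{n-2}\}$. Also, $\|x_n\|\le\lambda\kappa\|u_n\|\le\Delta_n$. Thus, for small starting points, the iterates stay small and converge to $0$.

*Sharpness.* Put $h=D/2$. Let $\Gamma$ be the set of sequences $f:\{0,1,\dots\}\to[-h,h]$ with $|f(n+1)-f(n)|\le1$ for all $n$. In $E=\ell^\infty(\Gamma)$ define $x_n=(f(n))_{f\in\Gamma}$. Then $\|x_n\|=h$, $\|d_n\|\le1$ and $\|x_i-x_j\|\le D$. We claim that

$$\|u_j\|\ge L\|x_j\|,\qquad \|u_i-u_j\|\ge L\|x_i-x_j\|\qquad(i>j\ge2). \tag{4.5}$$

If $i\ge j+2$, take $f=-h$ on $[j,i-2]$, $f(j-1)=1-h$, $f(i-1)=h-1$, and $f=h$ elsewhere. This sequence belongs to $\Gamma$ because $1\le D\le2$. By (4.3) and (4.4), $u_i(f)=Lh$ and $u_j(f)=-Lh$. This proves the first inequality, and the second when $i\ge j+2$.

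If $i=j+1$, take

$$\big(f(i-3),f(i-2),f(i-1),f(i)\big)=\big(h,\ \pm(1-h),\ -h,\ 1-h\big),$$

extended by constants on both sides, with the plus sign if $m\le1/2$ and the minus sign otherwise. Then $f\in\Gamma$ and $u_i(f)-u_{i-1}(f)=2-2\nu+\nu D=L$. This proves (4.5).

By (4.5), the assignments $g(0)=0$ and $g(-\lambda u_n)=x_n$, $n\ge2$, define a function with Lipschitz constant at most $1/(\lambda L)$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [19]. Applying this to each coordinate extends $g$ to a mapping $E\to E$ with the same bound.

Let $X$ be the space of bounded sequences $(y_l)_{l\ge1}$ in $E$, with the supremum norm, and set $G((y_l))=(g(ly_l)/l)_{l\ge1}$. Then $T=G^{-1}$ is strongly regular at $0$ for $0$, with $\lambda\bar\kappa\le1/L$. Each step of (4.1) has a unique solution, since $x\mapsto G(\lambda(z-x))$ is a contraction for every $z$. Placing $x_n/l$ in the $l$th component and zero elsewhere gives a solution of constant norm $h/l$. Since $l$ is arbitrary, local convergence fails. □

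To optimize over the coefficients we use a theorem of Lachance, Saff and Varga [15]. It states that the minimum of $\|p\|_\infty$ over polynomials of degree at most $N$ with $p(0)=1$ and $p(1)=0$ is $\big(\cos\frac{\pi}{2N+2}\big)^{-N-1}$.

**Corollary 4.5.** (i) *For every $k\ge1$,*

$$1-(k+2)^{-1/20}\le\sup_{\mu\in\mathbb R^k}\tau_M(\mu)\le\max_{\mu\in\mathbb R^k}\tau_H(\mu)=\Big(\cos\frac{\pi}{2k+4}\Big)^{k+2}.$$

(ii) *Let $k=1$. Then $\tau_M(\mu)>1/2$ if and only if $-1<\mu<0$. For $\mu\ge0$, all three thresholds equal $1/(2+2\mu)$. Moreover,*

$$\frac{20}{37}\le\sup_\mu\tau_M(\mu)\le\max_\mu\tau_S(\mu)=2-\sqrt2<\max_\mu\tau_H(\mu)=\frac{3\sqrt3}{8}.$$

**Proof.** Taking real parts of the coefficients does not increase $\|p\|_\infty$. Also, every real polynomial of degree at most $k+1$ with $p(0)=1$ and $p(1)=0$ has the form (3.2). Hence (i) follows from Theorems 3.5 and 4.3 together with [15].

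Let $k=1$. If $\mu\ge0$, then $\|p\|_1=|p(-1)|=2+2\mu$, and Theorems 3.5(c) and 4.3 give the three thresholds. If $\mu\le-1$, then $|p(\mathrm i)|=\sqrt{2(1+\mu^2)}\ge2$, so they are all at most $1/2$. If $-1<\mu<0$, then $\tau_M(\mu)>1/2$ by Proposition 3.2 and Lemma 3.4. Finally, the number $L$ in Theorem 4.4 attains its minimum $1+1/\sqrt2$ at $m=1/2$. The displayed relations now follow from Theorem 3.5(b) and part (i). □

The upper bound in (i) is $1-\pi^2/(8k)+O(k^{-2})$. Hence, as $q\to1$, the least number of inertial terms needed to cover $\lambda\bar\kappa\le q$ in all Banach spaces lies between a constant multiple of $(1-q)^{-1}$ and $(1-q)^{-20}$. We have not optimized the exponent $20$, and the lower bound in (i) exceeds $1/2$ only for very large $k$. The true order of growth remains open, as does the exact value of $\sup_\mu\tau_M(\mu)$ for $k=1$.
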